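\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SSq}{\mathrm{SS}}

\begin{document}

\title{\textbf{Privacy-Preserving Release of the Most Relevant SNPs with Noise Calibrated to Linkage Disequilibrium}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uhler, Slavkovi\'c and Fienberg gave an $\epsilon$-differentially private algorithm for releasing the $M$ most relevant SNPs of a genome-wide association study (GWAS) with their $\chi^2$-statistics. Its noise is proportional to $M$. We show that, in the resulting error bound for the square roots of the statistics, $M$ can be replaced by an eigenvalue $\lambda\le M$ that measures linkage disequilibrium, provided that no genotype is too rare. The privacy guarantee is unchanged and holds for all databases. We bound the largest error, assume no gap between the statistics, and prove a lower bound that matches up to a constant. When linkage disequilibrium is confined to short blocks, our error grows like $\sqrt M$, whereas every method that works from the single-SNP contingency tables has error linear in $M$. The same algorithm releases the statistics of all SNPs at once. These are results about attainable accuracy: the algorithm takes exponential time.
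\end{abstract}

\section{Introduction}

Since Homer et al.~\cite{Homer} argued that allele frequencies can betray who took part in a study, the publication of GWAS summaries has been treated as a privacy risk. Uhler, Slavkovi\'c and Fienberg~\cite{USF} responded with methods that satisfy $\epsilon$-differential privacy~\cite{DMNS}. For $N/2$ cases and $N/2$ controls they showed that the $\chi^2$-statistic of a single nucleotide polymorphism (SNP) has sensitivity $4N/(N+2)$. Their main result, which adapts~\cite{Bhaskar}, releases the $M$ most relevant of $M'$ SNPs after adding Laplace noise of scale about $16M/\epsilon$.

To compare methods, write $\chi_j$ for the square root of the statistic of SNP $j$, which is on the scale of a $z$-score. Let $\beta$ be the failure probability, let $L$ be of order $\log(NM'/\beta)$, and let $n$ be the smallest genotype count. The algorithm of~\cite{USF} has error $O(ML/\epsilon)$ in $\chi_j^2$, hence $O(\sqrt{ML/\epsilon})$ in $\chi_j$. Yu et al.~\cite{YFSU} extended it to unbalanced studies. Johnson and Shmatikov~\cite{JS} scored each SNP by the number of individuals that must change to alter its significance; see also~\cite{SB,YuJi}. Such scores are accurate up to $O(ML/\epsilon)$ individuals, which for common genotypes corresponds to an error of order $ML/(\epsilon\sqrt n)$ in $\chi_j$. General selection mechanisms~\cite{Gillenwater,Shekelyan} keep the linear dependence on $M$. The usual way to reduce it to $\sqrt M$ is to weaken the guarantee to $(\epsilon,\delta)$-differential privacy; see~\cite{SU}. Randomizing the phenotypes removes the dependence on $M$~\cite{GOPHER}, but does not by itself protect the genotypes.

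Here we keep the privacy guarantee of~\cite{USF} and use information that the single-SNP tables discard. A small group of individuals can move many statistics a long way only if the SNPs are correlated within that group. Our contributions are the following.
\begin{itemize}
\item We bound the joint sensitivity of $M$ statistics by an index $\lambda$ of linkage disequilibrium (LD). It satisfies $\lambda\le M$ and $\lambda=O(M^2L/(\epsilon n))$.
\item We give an $\epsilon$-differentially private algorithm for the $M$ most relevant SNPs whose largest error is $O(\sqrt{\lambda L/\epsilon})$ once $n$ exceeds a constant times $ML/\epsilon$ (Theorem~\ref{thm:main}). It need not be told $\lambda$. The two bounds on $\lambda$ give back the two earlier rates. For smaller $n$ the error is $O(\sqrt\lambda\,L/\epsilon)$.
\item We prove that the rate $\sqrt{\lambda L/\epsilon}$ is optimal. With common genotypes, short LD blocks and bounded total effect size, it is $\sqrt M L/(\epsilon\sqrt N)$ up to a factor $\sqrt{\log N}$. On data with equally little LD, no method that sees only the single-SNP tables improves on $ML/(\epsilon\sqrt N)$ (Theorems~\ref{thm:blocks} and~\ref{thm:lower}).
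\item For common genotypes and bounded LD eigenvalues, we release all $M'$ statistics with largest error $O(\sqrt{L/\epsilon})$ (Corollary~\ref{cor:all}).
\end{itemize}

The closest rates under $\epsilon$-differential privacy come from sparse estimation. Georgiev and Hopkins~\cite{GH} and Chen, Sridharan and Steurer~\cite{CSS} estimate a sparse population mean in Euclidean norm. Averaged over the nonzero coordinates, their bounds depend on the sparsity as ours depend on $M$. Gu and Cai~\cite{GuCai} find sharp rates for support recovery in Gaussian linear regression under a minimum signal condition. Our theorem controls every released entry of a nonlinear statistic on a fixed database. It needs no sampling model, sparsity or gap, and its error can be far below the sampling error.

Our construction combines two known ideas. Borgs et al.~\cite{BCSZ} and Fitzsimons~\cite{Fitz} obtain privacy by replacing a likelihood with an envelope of likelihoods. Cummings and Durfee~\cite{CD} and Linder et al.~\cite{LRSS} control the sensitivity of a real function by looking only at subsets of the data. We take a two-sided envelope of Gaussian likelihoods over subsets, and show that under weak LD it hardly changes the output distribution.

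Section 2 fixes notation. Section 3 contains the sensitivity bounds and the algorithm. In Section 4 we evaluate the error under block LD and prove the lower bounds, and in Section 5 we release all statistics.

\section{Main Definitions and Notation}

As in~\cite{USF}, there are $N/2$ cases and $N/2$ controls. We code disease status by a fixed vector $y\in\{-1,1\}^N$ with sum zero. A database $D$ is an $N\times M'$ matrix of genotypes $x_{ij}\in\{0,1,2\}$. Let $n_{jg}$ be the number of individuals with genotype $g$ at SNP $j$, and put $n=\min_{j,g}n_{jg}$, so that $n\le N/3$. We say that $D$ has \emph{positive margins} if $n\ge1$. This is assumed for accuracy but not for privacy. Empty genotype classes are omitted from all sums. We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants.

Let $P_j$ be the orthogonal projection of $\mathbb{R}^N$ onto the vectors that have sum zero and are constant on each genotype class of SNP $j$. If $\bar w$ is the mean of $w$, then
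\begin{equation}\label{eq:proj}
\|P_jw\|^2=\sum_g\frac1{n_{jg}}\Big(\sum_{i:\,x_{ij}=g}(w_i-\bar w)\Big)^2 .
\end{equation}
Pearson's statistic for the $3\times2$ table of SNP $j$ is $\chi_j^2=\|P_jy\|^2$. In particular $0\le\chi_j\le\sqrt N$.

\begin{defn}
An algorithm $\mathcal K$ is \emph{$\epsilon$-differentially private} if $\Pr(\mathcal K(D)\in E)\le e^\epsilon\Pr(\mathcal K(D')\in E)$ for every event $E$ and all $D,D'$ that differ in one row.
\end{defn}

\begin{defn}
A set $S$ of $M$ SNPs with values $(\hat\chi_j)_{j\in S}$ is \emph{$\alpha$-accurate} for $D$ if
\[
|\hat\chi_j-\chi_j|\le\alpha\quad\text{and}\quad\chi_l\le\chi_j+\alpha\qquad\text{for all }j\in S,\ l\notin S.
\]
\end{defn}

If the $M$th and $(M+1)$st largest $\chi_j$ are more than $\alpha$ apart, such an $S$ is exactly the set of the $M$ most relevant SNPs.

\begin{defn}
The \emph{LD index} of $D$ for $k$ SNPs and $s$ individuals is
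\[
\lambda(k,s)=\max\Big\{\sum_{j\in J}\|P_jw\|^2:\ |J|\le k,\ \|w\|\le1,\ w\text{ has at most $s$ nonzero entries}\Big\}.
\]
We put $\Lambda_k=\lambda(k,N)$.
\end{defn}

The matrix $\sum_{j\in J}P_j$ is an unnormalized genetic relationship matrix, and $\lambda(k,s)$ is the largest eigenvalue of an $s\times s$ principal submatrix of such a matrix. If each SNP is coded by two orthonormal contrasts, $\Lambda_k$ is the largest eigenvalue of the correlation matrix of any $k$ SNPs.

\begin{lem}\label{lem:index}
If $D$ has positive margins, then
\[
\frac{2\min\{s,n\}}{3n}\le\lambda(k,s)\le\min\Big\{\Lambda_k,\frac{ks}{n}\Big\},\qquad
\Lambda_k\le\min\{k,\lceil N/s\rceil\lambda(k,s)\}.
\]
\end{lem}

\begin{proof}
Let $w$ be the normalized indicator of $s'=\min\{s,n\}$ members of a smallest genotype class. For that SNP, $\|P_jw\|^2=s'/n-s'/N\ge2s'/(3n)$. For any unit vector with $s$ nonzero entries, $\|P_jw\|^2\le\sum_g(\sum_{x_{ij}=g}w_i)^2/n_{jg}\le s/n$. We have $\Lambda_k\le k$ because each $P_j$ is a projection. For the last bound, split $w$ into $\lceil N/s\rceil$ pieces with disjoint supports of size at most $s$, and use the triangle and Cauchy--Schwarz inequalities.
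\end{proof}

We use two standard properties of privacy~\cite{DR}. The parameters of successive steps add, and changing $d$ rows changes probabilities by a factor of at most $e^{\epsilon d}$. We also use the following facts about a centered Gaussian vector $(\xi_1,\dots,\xi_m)$ with variances at most $v$ and $\mu=\E\max_i\xi_i$; see~\cite[Chapter 2]{AT}.
\begin{itemize}
\item We have $\mu\le\sqrt{2v\log m}$.
\item (Borell--TIS) For $x\ge0$, $\Pr(\max_i\xi_i>\mu+x)\le e^{-x^2/(2v)}$.
\item (Sudakov--Fernique) If $\xi'$ is centered Gaussian and $\E(\xi_i-\xi_l)^2\le\E(\xi'_i-\xi'_l)^2$ for all $i,l$, then $\mu\le\E\max_i\xi_i'$.
\end{itemize}

\section{Privacy-Preserving Methodology}

Fix $0<\epsilon\le1$, $0<\beta\le1/2$ and $1\le M\le M'/2$, and set
\begin{equation}\label{eq:par}
L=32\log(NM'/\beta),\qquad\eta=\epsilon/16,\qquad r=\lceil4ML/\eta\rceil=\lceil64ML/\epsilon\rceil .
\end{equation}
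We assume $N\ge6r$. Larger values of $M$ are treated in Section 5. We have not tried to optimize constants.

\subsection{Joint Sensitivity of the $\chi^2$-Statistics}

We first extend the statistic to a subsample $B\subseteq[N]$, which may be unbalanced. For SNP $j$, let $m_g$ be the number of members of $B$ with genotype $g$, let $\theta_g$ be the mean of $y$ over these members, and let $\theta$ be the mean of $y$ over $B$. Define
\[
f_j(B)=\Big(\frac{|B|}{N}\sum_gm_g(\theta_g-\theta)^2\Big)^{1/2},\qquad f_j(\emptyset)=0 .
\]
Then $f_j(B)$ depends only on the rows in $B$, and $f_j([N])=\chi_j$. For $R\subseteq[N]$ put
\[
\delta_{R,j}=f_j([N]\setminus R)-\chi_j .
\]

\begin{thm}\label{thm:sens}
Let $D$ have positive margins and let $1\le|R|=s<N$. For every set $J$ of at most $k$ SNPs,
\[
\sum_{j\in J}\delta_{R,j}^2\le4\Big(\frac{N}{N-s}\Big)^2s\,\lambda(k,s).
\]
\end{thm}

\begin{proof}
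Put $B=[N]\setminus R$ and $\omega=N/(N-s)$. Since $y$ has sum zero, $|\theta|\le s/(N-s)$, so $|y_i-\theta|\le\omega$. Write $y-\theta\one=z+w$, where $z$ is supported on $B$ and $w$ on $R$. These vectors do not depend on $j$. The sum of $z$ is zero, $\|w\|\le\omega\sqrt s$, and $P_jz=P_jy-P_jw$.

Fix $j$, abbreviate $n_g=n_{jg}$, and put $\tilde n_g=\omega m_g$. The sum of $z$ over class $g$ is $z_g=m_g(\theta_g-\theta)$, and $|z_g|\le\tilde n_g$. We have
\[
f_j(B)^2=\sum_g z_g^2/\tilde n_g,\qquad\|P_jz\|^2=\sum_gz_g^2/n_g .
\]
Classes with $m_g=0$ contribute to neither sum. For the other classes, let $e_g=n_g-m_g$ be the number of deleted members. Then
\[
\Big|\frac{z_g}{\sqrt{\tilde n_g}}-\frac{z_g}{\sqrt{n_g}}\Big|
\le\frac{\sqrt{\tilde n_g}}{\sqrt{\tilde n_g}+\sqrt{n_g}}\cdot\frac{|n_g-\tilde n_g|}{\sqrt{n_g}}
\le\omega\,\frac{|e_g-sn_g/N|}{\sqrt{n_g}} .
\]
By \eqref{eq:proj} this gives $|f_j(B)-\|P_jz\||\le\omega\|P_j\one_R\|$. Hence
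\[
|\delta_{R,j}|\le\|P_jw\|+\|P_j(\omega\one_R)\| .
\]
Both $w$ and $\omega\one_R$ are supported on $R$ and have norm at most $\omega\sqrt s$. The triangle inequality in $\mathbb{R}^J$ completes the proof.
\end{proof}

Since $r\le N/6$, we obtain
\begin{equation}\label{eq:sens}
\sum_{j\in J}\delta_{R,j}^2\le6\lambda(M,r)\,|R|\qquad\text{whenever }|J|\le M,\ |R|\le r .
\end{equation}
We also need two bounds for a single SNP. The second is a slightly weaker form of the sensitivity theorem of~\cite{USF}.

\begin{lem}\label{lem:lip}
\emph{(a)} Let $1\le n\le N/3$, and regard $f_j$ as a function of the $3\times2$ table of the subsample. On nonnegative real tables with total at most $N$ and all genotype totals at least $n/2$, it is Lipschitz with constant $\sqrt{10/n}$ for the $1$-norm.

\emph{(b)} Changing $d$ rows of a database changes $\chi_j^2$ by at most $4d$.
\end{lem}

\begin{proof}
Put $\SSq=\sum_gm_g(\theta_g-\theta)^2$ and $m=\sum_gm_g$, so that $\SSq\le m$ and $f_j=\sqrt{m/N}\sqrt{\SSq}$. The derivative of $\SSq$ with respect to the cell of genotype $g$ and status $\tau=\pm1$ is $(\theta_g-\theta)(2\tau-\theta_g-\theta)$.

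(a) Where $\SSq>0$, the inequality $\SSq\ge m_g(\theta_g-\theta)^2$ bounds the corresponding partial derivative of $f_j$ in absolute value by
\[
\frac2{\sqrt{m_g}}+\frac1{2\sqrt N}\le\Big(2\sqrt2+\frac1{2\sqrt3}\Big)\frac1{\sqrt n}<\sqrt{\frac{10}n}.
\]
The set of tables is convex. On a segment, the rational function $\SSq$ vanishes either identically or at finitely many points, so we may integrate this bound.

(b) On the segment between two balanced tables $\theta=0$, so all partial derivatives of $\SSq$ lie in $[-3,1]$. The difference of the tables has sum zero, and its positive entries add up to at most $d$.
\end{proof}

\subsection{Privacy-Preserving Sampling from Weights on Subsamples}

Theorem~\ref{thm:sens} concerns only deletions from the observed database, while privacy must hold for every replacement in every database. The following construction bridges the two.

Let $\Omega$ be a finite set that does not depend on the data. For each $B\subseteq[N]$ and $o\in\Omega$, let $p_B(o)\in[0,1]$ be a weight that depends only on the rows in $B$. Define
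\[
h_A(o)=\min_{B\subseteq A}e^{\eta|A\setminus B|}\max\{p_B(o),e^{-\eta r}\},\qquad
W(o)=\max_{A\subseteq[N]}e^{-\eta(N-|A|)}h_A(o).
\]
\emph{Envelope sampling} draws $o\in\Omega$ with probability proportional to $W(o)$. It is an exponential mechanism~\cite{MT} with score $\log W$. For the analysis put
\[
p^-(o)=\min_{|R|\le r}e^{\eta|R|}p_{[N]\setminus R}(o),\qquad
p^+(o)=\max_{|R|\le r}e^{-\eta|R|}p_{[N]\setminus R}(o).
\]

\begin{lem}\label{lem:env}
Envelope sampling is $4\eta$-differentially private, and
\[
p^-(o)\le W(o)\le\max\{p^+(o),e^{-\eta r}\}.
\]
\end{lem}

\begin{proof}
Fix $o$ and an individual $i$. Let $W_{-i}$ be the maximum that defines $W(o)$, restricted to sets $A$ with $i\notin A$. It does not depend on row $i$. If $i\in A$, then $h_A\le e^\eta h_{A\setminus\{i\}}$, so $W_{-i}\le W(o)\le e^{2\eta}W_{-i}$. Replacing row $i$ therefore changes each $W(o)$, and also their sum, by a factor of at most $e^{2\eta}$. This proves privacy.

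For the lower bound take $A=[N]$. The terms of $h_{[N]}$ with $|B|<N-r$ are at least $1\ge p^-(o)$, and the others are at least $p^-(o)$ by definition. For the upper bound take $B=A$. The terms with $|A|<N-r$ are then at most $e^{-\eta r}$, and the others are at most $\max\{p^+(o),e^{-\eta r}\}$.
\end{proof}

\subsection{Privacy-Preserving Release at a Given Noise Level}

For a database with positive margins define
\[
\kappa(D)=\begin{cases}\lambda(M,r)&\text{if }n\ge2r,\\ (32L/\epsilon)\,\lambda(M,r)&\text{if }n<2r.\end{cases}
\]
By Lemma~\ref{lem:index}, $2/N\le\kappa(D)\le N$, and $\kappa(D)\ge1$ in the second case. Given a number $\kappa>0$, set
\[
\sigma=100\sqrt{\kappa/\eta},\qquad a=2\sigma\sqrt L,\qquad\mathcal G=\{i/\sqrt N:\ i=0,\dots,N\}.
\]
Throughout, $Z$ is a standard normal vector in $\mathbb{R}^{M'}$.

Algorithm~\ref{alg:fixed} first chooses a short list $T$ of SNPs and a cut-off $t$. It then imitates the Gaussian mechanism, reporting the SNPs in $T$ and any others that lie well above $t$. Given $(T,t)$ and a vector $f\in\mathbb{R}^{M'}$, call SNP $j$ \emph{$\Delta$-misplaced} for $f$ if either $j\in T$ and $f_j<t-\Delta$, or $j\notin T$ and $f_j>t+\Delta$. For $u\in\mathbb{R}^{M'}$ define the \emph{report} $\psi(u)$ by
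\[
\psi(u)_j=\begin{cases}\text{the point of $\mathcal G$ nearest to }u_j&\text{if $j\in T$ or }u_j>t+5a,\\ *&\text{otherwise.}\end{cases}
\]
All ties are broken by a fixed rule.

\begin{algorithm}[!h]
\caption{Releasing the $M$ Most Relevant SNPs at Noise Level $\kappa$}\label{alg:fixed}
\textbf{Input:} The database $D$ and the parameters $M,\epsilon,\beta,\kappa$.

\textbf{Output:} $M$ SNPs and their noisy statistics.
\begin{enumerate}
\item Let $\Omega_1$ be the set of pairs $(T,t)$ with $|T|=2M$ and $t\in\mathcal G$. Let $p_B(T,t)$ be $1$ if at most $M/2$ SNPs are $2a$-misplaced for $f(B)$, and $0$ otherwise. Draw $(T,t)$ by envelope sampling.
\item Let $\Omega_2$ be the set of $o\in(\mathcal G\cup\{*\})^{M'}$ that have at most $3M$ numerical entries, including all entries in $T$. Let $p_B(o)=\Pr(\psi(f(B)+\sigma Z)=o)$. Draw $o\in\Omega_2$ by envelope sampling.
\item Release the $M$ SNPs with the largest numerical entries, with values $\hat\chi_j=o_j$.
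\end{enumerate}
\end{algorithm}

The key estimate controls the Gaussian likelihood ratios of all subsamples simultaneously.

\begin{lem}\label{lem:gauss}
Suppose that $D$ has positive margins and $\kappa\ge\kappa(D)$. For a set $U$ of at most $3M$ SNPs put
\[
\xi_R=\frac1\sigma\sum_{j\in U}Z_j\delta_{R,j},\qquad Y=\max_{|R|\le r}\big(|\xi_R|-\eta|R|/4\big)\ge0 .
\]
Then $\E e^Y\le1+e^{-L}$ and $\E e^{-Y}\ge1-e^{-L}$.
\end{lem}

\begin{proof}
Fix $1\le s\le r$. Put $v=\max_{|R|=s}\E\xi_R^2$ and $\mu=\E\max_{|R|=s}\xi_R$. We claim that
\begin{equation}\label{eq:three}
v\le\frac{18\eta s}{10^4},\qquad v\le\frac{12\eta^2s^2}{10^4L},\qquad\mu\le\frac{\eta s}8 .
\end{equation}
Splitting $U$ into three parts and using \eqref{eq:sens} gives $v\le18\lambda(M,r)s/\sigma^2$. This implies the first bound.

If $n<2r$, then $\lambda(M,r)\le\eta\kappa/(2L)$. Hence $v\le9\eta^2s/(10^4L)$ and $\mu\le\sqrt{2vs\log N}\le\eta s\sqrt{18}/100$, as claimed.

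Now let $n\ge2r$. Lemma~\ref{lem:index} gives $\kappa\ge2r/(3n)$, and so
\begin{equation}\label{eq:Mn}
M/n\le3\eta\kappa/(8L).
\end{equation}
Deleting $s$ individuals leaves at least $n/2$ in every class, so Lemma~\ref{lem:lip}(a) applies. It gives $v\le30Ms^2/(n\sigma^2)$, and the second bound follows from \eqref{eq:Mn}. If $c_j(R)\in\mathbb{R}^6$ is the table of the individuals in $R$ at SNP $j$, the same lemma gives
\[
\E(\xi_R-\xi_{R'})^2\le\frac{60}{n\sigma^2}\sum_{j\in U}\|c_j(R)-c_j(R')\|^2 .
\]
Take independent standard normal variables $Z'_{j,g,\tau}$, one for each cell of each table, and put $\zeta_i=\sum_{j\in U}Z'_{j,x_{ij},y_i}$. The right side above equals $\E(\xi'_R-\xi'_{R'})^2$ for the linear process $\xi'_R=\sigma^{-1}\sqrt{60/n}\sum_{i\in R}\zeta_i$. Each $\zeta_i$ has variance at most $3M$. By the Sudakov--Fernique inequality and \eqref{eq:Mn},
\[
\mu\le\frac s\sigma\sqrt{\frac{60}n}\;\E\max_{i\le N}\zeta_i
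\le\frac s\sigma\sqrt{\frac{360ML}n}\le\frac{\sqrt{135}}{100}\,\eta s<\frac{\eta s}8 .
\]
This proves \eqref{eq:three}.

For $x\ge0$, the Borell--TIS inequality and \eqref{eq:three} give
\[
\Pr\Big(\max_{|R|=s}\xi_R>\frac{\eta s}4+x\Big)\le\exp\Big(-\frac{\eta^2s^2}{128v}-\frac{\eta sx}{8v}\Big)\le e^{-2L-2x};
\]
if $v=0$ the probability is zero. Sum over $s$ and over both signs. Since $2r\le e^L$, we get $\Pr(Y>x)\le e^{-L-2x}$. Therefore $\E e^Y=1+\int_0^\infty e^x\Pr(Y>x)\,dx\le1+e^{-L}$. Finally, $\E e^{-Y}\ge1/\E e^Y$ by Jensen's inequality.
\end{proof}

\begin{thm}\label{thm:fixed}
Algorithm~\ref{alg:fixed} is $\epsilon/2$-differentially private for every $\kappa>0$. If $D$ has positive margins and $\kappa\ge\kappa(D)$, then:
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-L}$ over Step 1, the conditional law of $o$ is within total variation distance $6e^{-L}$ of the law of $\psi(\chi+\sigma Z)$.
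\item[(b)] The output is $13a$-accurate with probability at least $1-8e^{-L}$.
\end{enumerate}
\end{thm}

\begin{proof}
Privacy follows from Lemma~\ref{lem:env}, since $8\eta=\epsilon/2$. Put $\gamma=e^{-L}$. Both $\Omega_1$ and $\Omega_2$ have at most $(2NM')^{3M}\le e^{3ML}$ elements, so
\begin{equation}\label{eq:count}
|\Omega_1|e^{-\eta r}\le\gamma,\qquad|\Omega_2|e^{-\eta r}\le\gamma .
\end{equation}
For $|R|\le r$, say that $R$ \emph{moves} SNP $j$ if $|\delta_{R,j}|>a$. We have $Ma^2/2=2\cdot10^4\kappa ML/\eta>6\kappa r$. By \eqref{eq:sens}, $R$ therefore moves at most $M/2$ SNPs, and
\begin{equation}\label{eq:moved}
\sum_{j\text{ moved}}\frac{\delta_{R,j}^2}{2\sigma^2}\le\frac{\eta|R|}2 .
\end{equation}

\emph{The short list.} Let $T^*$ consist of the $2M$ most relevant SNPs, and let $t^*\in\mathcal G$ be nearest to the smallest of their values $\chi_j$. The rounding error is at most $1/\sqrt N\le a$. For this pair, only moved SNPs can be $2a$-misplaced for $f([N]\setminus R)$. Hence $W(T^*,t^*)\ge p^-(T^*,t^*)=1$.

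Call $(T,t)$ \emph{good} if at most $M$ SNPs are $3a$-misplaced for $\chi$. If it is not good, then for every $|R|\le r$ more than $M/2$ SNPs are $2a$-misplaced for $f([N]\setminus R)$. In that case $p^+(T,t)=0$ and $W(T,t)\le e^{-\eta r}$. By \eqref{eq:count}, Step 1 returns a good pair with probability at least $1-\gamma$.

Fix a good pair. Let $U=T\cup\{j:\chi_j>t+3a\}$, so that $|U|\le3M$, and let $V$ be the set of the remaining SNPs. We consider the weights of Step 2, and $p^\pm$, on all of $(\mathcal G\cup\{*\})^{M'}$. By independence, the weights factor as $p_{[N]\setminus R}(o)=p^U_R(o_U)\,p_R^V(o_V)$. Below, $|R|\le r$.

\emph{The SNPs in $U$.} Shifting the mean of $\chi_U+\sigma Z_U$ by $(\delta_{R,j})_{j\in U}$ has likelihood ratio $\exp(\xi_R-\sum_{j\in U}\delta_{R,j}^2/(2\sigma^2))$. By \eqref{eq:sens}, the subtracted term is at most $9\kappa|R|/\sigma^2\le\eta|R|/4$. Let $I(o_U)$ be the indicator that $\psi(\chi+\sigma Z)$ equals $o_U$ on $U$. Then
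\begin{equation}\label{eq:U}
e^{-\eta|R|/2}p_R^U(o_U)\le\E[I(o_U)e^{Y}],\qquad e^{\eta|R|/2}p_R^U(o_U)\ge\E[I(o_U)e^{-Y}].
\end{equation}

\emph{The SNPs in $V$.} Put $q=e^{-a^2/(2\sigma^2)}=e^{-2L}$. Then $\Pr(|\sigma Z_j|>a)\le q$ and $M'(N+1)q\le\gamma$. A SNP in $V$ that is not moved has $f_j\le t+4a$, so it receives a numerical entry with probability at most $q$. If $R$ moves $k$ SNPs, then $e^{-\eta|R|/2}\le q^k$ by \eqref{eq:moved}. Writing $|o_V|$ for the number of numerical entries of $o_V$, we obtain
\begin{equation}\label{eq:Vup}
e^{-\eta|R|/2}p_R^V(o_V)\le q^kq^{|o_V|-k}=q^{|o_V|}.
\end{equation}
A moved SNP in $V$ receives the entry $*$ whenever $|\delta_{R,j}+\sigma Z_j|\le a$. By a change of measure and symmetry, this event has probability
\[
e^{-\delta_{R,j}^2/(2\sigma^2)}\,\E\big[\one\{|\sigma Z_j|\le a\}\cosh(Z_j\delta_{R,j}/\sigma)\big]\ge(1-q)\,e^{-\delta_{R,j}^2/(2\sigma^2)} .
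\]
Multiplying over $V$ and using \eqref{eq:moved} gives
\begin{equation}\label{eq:Vlow}
e^{\eta|R|/2}p^V_R(*,\dots,*)\ge(1-q)^{M'}\ge1-\gamma .
\end{equation}

\emph{Proof of (a).} The final bounds in \eqref{eq:U}--\eqref{eq:Vlow} do not depend on $R$. Every report that has only stars on $V$ lies in $\Omega_2$. Lemma~\ref{lem:gauss} therefore gives
\[
\sum_{o\in\Omega_2}p^+(o)\le(1+\gamma)\big(1+(N+1)q\big)^{M'}\le1+3\gamma,\qquad
\sum_{o\in\Omega_2}p^-(o)\ge(1-\gamma)^2 .
\]
By Lemma~\ref{lem:env} and \eqref{eq:count}, $\sum_{o\in\Omega_2}W(o)\le1+4\gamma$. Hence both laws in (a) give each $o\in\Omega_2$ probability at least $p^-(o)/(1+4\gamma)$. Their common mass is at least $(1-\gamma)^2/(1+4\gamma)\ge1-6\gamma$.

\emph{Proof of (b).} With probability at least $1-\gamma$, all $|\sigma Z_j|$ are at most $a$. It suffices to show that Step 3, applied to $\psi(\chi+\sigma Z)$, is then $13a$-accurate. Every numerical entry is within $2a$ of its $\chi_j$. At least $M$ members of $T$ have $\chi_j\ge t-3a$, so their entries are at least $t-5a$. Every released SNP $j$ therefore has $\chi_j\ge t-7a$. Let $l$ be a SNP that is not released. If its entry is numerical, then $\chi_l\le\chi_j+4a$. If its entry is $*$, then $\chi_l\le t+6a\le\chi_j+13a$.
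\end{proof}

Part (a) says that the reported values behave like the true $\chi_j$ plus independent Gaussian noise of variance $O(\kappa/\epsilon)$, after rounding and thresholding.

\subsection{Privacy-Preserving Release of the $M$ Most Relevant SNPs}

It remains to choose $\kappa$ privately. For $1\le i\le\lceil2\log_2N\rceil$ put $\kappa_i=2^i/N$. Let $d_i(D)$ be the least number of rows of $D$ that must be changed to reach a database $D'$ with positive margins and $\kappa(D')\le\kappa_i$. If no such database exists, put $d_i(D)=N$. Each $d_i$ changes by at most one when a row is replaced. Testing such a distance privately goes back to Dwork and Lei~\cite{DL}.

\begin{algorithm}[!h]
\caption{$\epsilon$-Differentially Private Release of the $M$ Most Relevant SNPs}\label{alg:main}
\textbf{Input:} The database $D$ and the parameters $M,\epsilon,\beta$.

\textbf{Output:} $M$ SNPs and their noisy statistics.
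\begin{enumerate}
\item Draw independent centered Laplace variables $\nu_0$ of scale $4/\epsilon$ and $\nu_i$, $i\ge1$, of scale $8/\epsilon$. Let $i$ be the first index with $d_i(D)+\nu_i\le L/(2\epsilon)+\nu_0$, or the last index if there is none.
\item Run Algorithm~\ref{alg:fixed} on $D$ with $\kappa=\kappa_i$.
\end{enumerate}
\end{algorithm}

We can now state our main result.

\begin{thm}\label{thm:main}
Let $L$ and $r$ be as in \eqref{eq:par}, with $N\ge6r$. Algorithm~\ref{alg:main} is $\epsilon$-differentially private. For every database with positive margins, its output is $\alpha$-accurate with probability at least $1-\beta$, where
\[
\alpha=C\sqrt{\frac{\lambda(M,r)\,L}{\epsilon}}\quad\text{if }n\ge2r,\qquad\qquad
\alpha=C\,\frac{\sqrt{\lambda(M,r)}\;L}{\epsilon}\quad\text{if }n<2r .
\]
\end{thm}

\begin{proof}
Step 1 is the AboveThreshold algorithm, applied to the queries $-d_i$. For queries of sensitivity one and these noise scales, it is $\epsilon/2$-differentially private~\cite[Theorem 3.23]{DR}. Step 2 costs $\epsilon/2$ by Theorem~\ref{thm:fixed}.

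There are at most $N$ Laplace variables. Each exceeds $L/(4\epsilon)$ in absolute value with probability at most $e^{-L/32}=\beta/(NM')$. So with probability at least $1-\beta/2$ none does, and we assume this. Every index with $d_i(D)=0$ then passes the test. Hence the chosen index has $\kappa_i\le2\kappa(D)$ and $d_i(D)\le L/\epsilon$. Since $L/\epsilon<N$, there is a database $D'$ with positive margins and $\kappa(D')\le\kappa_i$ that differs from $D$ in at most $L/\epsilon$ rows.

On input $D'$, Step 2 fails to be $13a$-accurate for $D'$ with probability at most $8e^{-L}$. On input $D$, by privacy, it fails to be $13a$-accurate for $D'$ with probability at most $8e^{-L}e^{L/2}\le\beta/2$.

Finally we compare the statistics of $D$ and $D'$. If $n\ge2r$, we use Lemma~\ref{lem:lip}(a) and $1/n\le3\kappa(D)/(2r)$. If $n<2r$, we use Lemma~\ref{lem:lip}(b) and $\kappa(D)\ge1$. In both cases
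\[
|\chi_j(D)-\chi_j(D')|\le2\sqrt{\kappa(D)L/\epsilon}\qquad\text{for all }j .
\]
The output is therefore $(13a+4\sqrt{\kappa(D)L/\epsilon})$-accurate for $D$. Since $a\le800\sqrt{2\kappa(D)L/\epsilon}$, the theorem follows.
\end{proof}

For $n\ge2r$, Lemma~\ref{lem:index} turns the theorem into
\[
\alpha\le C\min\Big\{\sqrt{\frac{ML}{\epsilon}},\ \frac{ML}{\epsilon\sqrt n},\ \sqrt{\frac{\Lambda_ML}{\epsilon}}\Big\}.
\]
The first term is the rate of~\cite{USF} and the second is the rate of distance-based scores. The third depends on $M$ only through the LD among $M$ SNPs. For $n<2r$, the theorem improves on~\cite{USF} when $\lambda(M,r)$ is small compared with $\epsilon M/L$.

\section{Evaluation of Methodology and Results}

We evaluate the algorithm analytically. Let $X$ be the $N\times3M'$ matrix with entries $\one\{x_{ij}=g\}-n_{jg}/N$, and let $X_J$ consist of the columns that belong to the SNPs in $J$. By \eqref{eq:proj},
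\begin{equation}\label{eq:X}
\frac{\|X_J^Tw\|^2}N\le\sum_{j\in J}\|P_jw\|^2\le\frac{\|X_J^Tw\|^2}n .
\end{equation}
We write
\[
\lambda_*=\frac rN\log\frac{eN}r .
\]

\subsection{Accuracy under Block Linkage Disequilibrium}

Suppose that the individuals are independent, and that the SNPs are partitioned into blocks of size at most $b$ which are independent within each individual. The dependence inside a block is arbitrary. Let $\pi_j^+$ and $\pi_j^-$ be the genotype distributions of SNP $j$ in cases and in controls, and suppose that all their entries are at least $\rho$. The total effect size of $M$ SNPs is measured by $H=\max_{|J|\le M}\sum_{j\in J}\|\pi_j^+-\pi_j^-\|^2$.

\begin{thm}\label{thm:blocks}
Let $r$ be any integer with $64M\log M'\le r\le\rho N$. With probability at least $1-2e^{-r/16}$,
\[
n\ge\rho N/2\qquad\text{and}\qquad\lambda(M,r)\le(96b+H)\lambda_*/\rho .
\]
\end{thm}

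\begin{proof}
By Chernoff's bound, $n<\rho N/2$ has probability at most $3M'e^{-\rho N/8}\le e^{-r/16}$.

Write $X=\Pi F+y(\pi^+-\pi^-)^T/2$. Here $\Pi$ subtracts the mean of a vector, and $F$ is the matrix of genotype indicators minus its expectation. Fix $J$ and unit vectors $w$ and $u$. Then $w^T\Pi F_Ju$ is a sum of independent centered terms, one for each individual $i$ and block $K$. Such a term ranges over an interval of length at most $\sqrt{2b}\,|(\Pi w)_i|\,\|u_K\|$. Hoeffding's inequality gives $\Pr(w^T\Pi F_Ju>x)\le e^{-x^2/b}$.

The unit sphere of $\mathbb{R}^m$ has a $1/4$-net with at most $9^m$ points, and the supremum of a bilinear form over two spheres is at most twice its maximum over such nets~\cite[Sections 4.2 and 4.4]{V}. Over all supports of size $r$ for $w$ and all sets $J$ of size $M$, the number of pairs of net points is at most
\[
(9eN/r)^r(729M')^M\le(9eN/r)^re^r .
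\]
Take $x^2=6br\log(eN/r)$. By the union bound, with probability at least $1-e^{-r}$,
\[
\|X_J^Tw\|\le2x+\sqrt{rH}/2
\]
for all $|J|\le M$ and all unit vectors $w$ with at most $r$ nonzero entries. The square of the right side is at most $8x^2+rH/2$. Now apply \eqref{eq:X}.
\end{proof}

Return to the value of $r$ in \eqref{eq:par}, and let $\rho N\ge4r$. For fixed $b$, $H$ and $\rho$, Theorems~\ref{thm:main} and~\ref{thm:blocks} give
\begin{equation}\label{eq:sqrtM}
\alpha=O\Big(\frac{L}{\epsilon}\sqrt{\frac{M\log(eN/r)}{N}}\Big).
\end{equation}
The gain is also visible on the scale used in~\cite{USF}. Each released $\hat\chi_j^2$ is within $2\sqrt N\alpha=O(\sqrt{M\log(eN/r)}\,L/\epsilon)$ of $\chi_j^2$, in place of $O(ML/\epsilon)$.

\subsection{Optimality and Comparison with Table-Based Methods}

Call an algorithm \emph{table-based} if its output distribution depends on $D$ only through the $M'$ contingency tables. This includes the algorithms for the most relevant SNPs in~\cite{JS,SB,USF,YFSU,YuJi}, and any selection mechanism applied to scores computed from these tables. Let $\mathcal D(\kappa)$ be the set of databases with $n\ge N/12$ and $\lambda(M,r)\le\kappa$, and put $C_0=30000$. The following proof uses the packing method~\cite{HT}.

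\begin{thm}\label{thm:lower}
Let $N\ge24r$ and $\ell=\log(M'/M)\ge4$. Suppose that an $\epsilon$-differentially private algorithm is $\alpha$-accurate with probability at least $1/2$ on every database in $\mathcal D(\kappa)$, where $\kappa\ge C_0\lambda_*$.
\begin{enumerate}
\item[(a)] If $\kappa\le Mr/N$, then $\alpha\ge c\,(\ell/L)\sqrt{\kappa L/\epsilon}$.
\item[(b)] If the algorithm is table-based and $N\ge Mr$, then $\alpha\ge M\ell/(8\epsilon\sqrt N)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{A database without association.} Draw the genotypes of the $N/2$ cases independently and uniformly. Apply Theorem~\ref{thm:blocks} to these rows with $\rho=1/3$, $b=1$ and $H=0$; the vector $y$ plays no role when $H=0$. We obtain a matrix with all genotype counts at least $N/12$ and LD index at most $576\lambda_*$. Let $D_0$ use this matrix for both the cases and the controls. Then all $\chi_j$ vanish and $n\ge N/6$. Also $\lambda(M,r)\le576\lambda_*$. Indeed, by \eqref{eq:proj}, $\|P_jw\|$ for $w=(w',w'')$ equals the corresponding norm of $(w'+w'')/\sqrt2$ in the half sample.

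\emph{Planting a set of SNPs.} Let $1\le k\le M$ and $d\ge1$ be integers with $\lceil M/k\rceil d\le N/12$. Fix $\lceil M/k\rceil$ disjoint groups of $d$ cases. Given a set $S$ of $M$ SNPs, assign at most $k$ of them to each group. For each $j\in S$, give all members of its group the genotype at $j$ that was least frequent in that group. Call the result $D_S$.

For $j\in S$, one genotype class now has at least $2d/3$ more cases than controls, so $\chi_j>d/(2\sqrt N)$. All other statistics are zero, and $n\ge N/12$. The change in the indicator matrix consists of blocks on disjoint rows and columns, each with squared Frobenius norm at most $2kd$. The change in $X$ therefore has squared operator norm at most $2kd$. By \eqref{eq:X}, $D_S$ has
\[
\lambda(M,r)\le24\cdot576\lambda_*+48kd/N\le\kappa/2+48kd/N .
\]
Suppose that $48kd/N\le\kappa/2$ and $\alpha\le d/(2\sqrt N)$. Then $D_S\in\mathcal D(\kappa)$, and on $D_S$ the algorithm returns exactly $S$ with probability at least $1/2$. In each part we deduce that on $D_0$ it returns every $S$ with probability at least $e^{-M\ell/2}/2$. This is impossible, because there are at least $e^{M\ell}$ sets $S$. Hence $\alpha>d/(2\sqrt N)$.

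(a) Take $k=\lfloor\sqrt{\kappa NM/r}\rfloor$, which lies between $1$ and $M$, and $d=\lfloor k\ell/(4\epsilon)\rfloor$. Then $48kd/N\le12\kappa M\ell/(\epsilon r)\le\kappa/2$. The databases $D_0$ and $D_S$ differ in at most $\lceil M/k\rceil d\le M\ell/(2\epsilon)\le N/12$ rows, so privacy gives the stated probability. Using $r\le65ML/\epsilon$, we conclude that
\[
\alpha>\frac d{2\sqrt N}\ge\frac{\ell}{32\epsilon}\sqrt{\frac{\kappa M}r}\ge\frac1{32\sqrt{65}}\cdot\frac\ell L\sqrt{\frac{\kappa L}\epsilon}.
\]

(b) Take $k=1$ and $d=\lfloor M\ell/(2\epsilon)\rfloor\le r/128$. Then $Md\le N/12$ and $48d/N\le\lambda_*\le\kappa/2$. In each column $j\in S$, permute the entries of the cases so that the group of $j$ occupies the first $d$ case rows. Use the same permutations in $D_0$ and $D_S$. No table changes, and hence neither output distribution changes. The two new databases differ in at most $d$ rows, so privacy again gives the stated probability. Thus $\alpha>d/(2\sqrt N)\ge M\ell/(8\epsilon\sqrt N)$.
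\end{proof}

The ratio $\ell/L$ is bounded below if, for example, $N$ and $1/\beta$ are polynomial in $M'$ and $M\le(M')^{0.9}$. In that regime part (a) matches Theorem~\ref{thm:main} up to a constant. The range of $\kappa$ runs, up to constants, from the bound $\lambda_*$ for independent SNPs to the largest index possible when $n\ge N/12$, which is at most $12Mr/N$. On $\mathcal D(C_0\lambda_*)$, Algorithm~\ref{alg:main} has the error \eqref{eq:sqrtM}. By part (b), when $N\ge Mr$ it beats every table-based method by a factor of order $\sqrt{M/\log(eN/r)}$.

\section{Extended Work: Differentially-Private Release of All $\chi^2$-Statistics}

Weakly correlated SNPs cannot all be strongly associated with the same phenotype. A long enough list of relevant SNPs therefore describes the whole study.

\begin{cor}\label{cor:all}
Let $0<\rho\le1/3$ and $M=\lfloor\epsilon\rho N/(130L)\rfloor$, and suppose that $1\le M\le M'/2$. Run Algorithm~\ref{alg:main} and set $\hat\chi_l=0$ for every SNP that it does not release. This is $\epsilon$-differentially private. For every database with $n\ge\rho N$, with probability at least $1-\beta$,
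\[
\max_{j\le M'}|\hat\chi_j-\chi_j|\le C\sqrt{\frac{\Lambda_ML}{\rho\,\epsilon}} .
\]
\end{cor}

\begin{proof}
We have $r\le65ML/\epsilon\le\rho N/2$, so $N\ge6r$ and $n\ge2r$. Theorem~\ref{thm:main} gives an $\alpha$-accurate set $S$ with $\alpha\le C\sqrt{\Lambda_ML/\epsilon}$. Moreover $\sum_{j\in S}\chi_j^2=\sum_{j\in S}\|P_jy\|^2\le\Lambda_MN$. Every $l\notin S$ therefore has $\chi_l\le\sqrt{\Lambda_MN/M}+\alpha$. Finally, $N/M\le260L/(\rho\epsilon)$.
\end{proof}

Sorting this one release gives lists of the most relevant SNPs of every length, with at most twice the error and at no further privacy cost. In the model of Section 4.1 with $b$, $H$ and $\rho$ fixed, we may apply the corollary with $\rho/2$. Then $r$ is proportional to $N$, so Lemma~\ref{lem:index} and Theorem~\ref{thm:blocks} give $\Lambda_M=O(1)$, and the error is $O(\sqrt{L/\epsilon})$.

The corollary is also sharp. For $\rho=1/12$ we have $N/49\le r\le N/24$, and hence $\Lambda_M\le49\lambda(M,r)$. Theorem~\ref{thm:lower}(a) then shows that error $c(\ell/L)\sqrt{\Lambda L/\epsilon}$ is unavoidable on databases with $\Lambda_M\le\Lambda$, for every $\Lambda$ between an absolute constant and $M$.

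\section{Conclusion}

For common genotypes, the cost of releasing many SNPs under $\epsilon$-differential privacy is determined by their linkage disequilibrium. The factor $M$ in~\cite{USF} can be replaced by the LD index, the resulting rate is optimal, and no method that reduces the data to single-SNP tables attains it in general.

Two limitations remain. When some genotype count is below $2r$, our bound carries an extra factor $\sqrt{L/\epsilon}$, and we do not know whether it is needed. Also, the algorithm takes exponential time and its constants are large, so it is not yet a practical procedure. The sketching methods of~\cite{CSS} may help in finding an efficient version, although~\cite{GH} gives evidence of computational barriers in related problems.

\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{Bhaskar} R.~Bhaskar, S.~Laxman, A.~Smith, and A.~Thakurta. Discovering frequent patterns in sensitive data. In \emph{KDD}, 2010.

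\bibitem{BCSZ} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

\bibitem{CSS} H.~Chen, D.~N. Sridharan, and D.~Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

\bibitem{CD} R.~Cummings and D.~Durfee. Individual sensitivity preprocessing for data privacy. arXiv:1804.08645, 2018.

\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.

\bibitem{Fitz} J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

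\bibitem{GH} K.~Georgiev and S.~B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. arXiv:2211.00724, 2022.

\bibitem{Gillenwater} J.~Gillenwater, M.~Joseph, A.~Mu\~noz Medina, and M.~Ribero. A joint exponential mechanism for differentially private top-$k$. arXiv:2201.12333, 2022.

\bibitem{GOPHER} GOPHER: Optimization-based phenotype randomization for genome-wide association studies with differential privacy. arXiv:2512.04225, 2025.

\bibitem{GuCai} J.~Gu and T.~T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem{Homer} N.~Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. \emph{PLoS Genetics}, 4(8):e1000167, 2008.

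\bibitem{JS} A.~Johnson and V.~Shmatikov. Privacy-preserving data exploration in genome-wide association studies. In \emph{KDD}, 2013.

\bibitem{LRSS} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{Shekelyan} M.~Shekelyan and G.~Loukides. Differentially private top-$k$ selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.

\bibitem{SB} S.~Simmons and B.~Berger. Realizing privacy preserving genome-wide association studies. \emph{Bioinformatics}, 32(9):1293--1300, 2016.

\bibitem{SU} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. arXiv:1704.03024, 2017.

\bibitem{USF} C.~Uhler, A.~Slavkovi\'c, and S.~E. Fienberg. Privacy-preserving data sharing for genome-wide association studies. \emph{J. Privacy and Confidentiality}, 5(1):137--166, 2013. arXiv:1205.0739.

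\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YFSU} F.~Yu, S.~E. Fienberg, A.~Slavkovi\'c, and C.~Uhler. Scalable privacy-preserving data sharing methodology for genome-wide association studies. arXiv:1401.5193, 2014.

\bibitem{YuJi} F.~Yu and Z.~Ji. Scalable privacy-preserving data sharing methodology for genome-wide association studies: an application to iDASH healthcare privacy protection challenge. \emph{BMC Med. Inform. Decis. Mak.}, 14(Suppl.~1):S3, 2014.

\end{thebibliography}

\end{document}
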